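# Certainty-Equivalence Model Predictive Control With Arbitrary Feedback Times: Guarantees and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study certainty-equivalence model predictive control (CE-MPC) when the state is measured, and the plan recomputed, at an arbitrary sequence of times. The costs are quadratic, the nominal model is $L$-Lipschitz in the state and globally cost controllable with decay rate $\rho$, and the time-varying model error is at most $\varepsilon(\|x\|+\|u\|)$. We bound the state and the competitive ratio for every horizon $N$ and every feedback sequence, with no limit on its gaps. We also prove worst-case lower bounds of the same form for all deterministic controllers that use the same feedback times. For $L>1$, gaps at most $M\le N$, large $N$, and small $\varepsilon L^M$, the worst-case ratio of CE-MPC is $1+\Theta(\rho^{2N}+\omega(\varepsilon)+\varepsilon^2L^{2M})$, where the explicit modulus $\omega$ depends on neither $N$ nor $M$. For unbounded gaps and $L>1$, a sharp threshold appears as $\varepsilon\to0$. Worst-case stabilizability is decided by the fraction of time during which the last measurement is older than $\ln(1/\varepsilon)/\ln(L/\rho)$ steps. The critical fraction is $\ln(1/\rho)/\ln(L/\rho)$, and CE-MPC with a logarithmic horizon attains it.

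**Index Terms:** Nonlinear model predictive control, asynchronous feedback, model mismatch, competitive ratio, fundamental limits

## I. Introduction

Model predictive control (MPC) computes a whole input sequence each time it is invoked. When measurements or computation are scarce, the stored sequence can be played out until the next update, as in multi-step, event-triggered, and networked MPC. The plan comes from an inexact model, however, and it becomes less reliable with age.

For feedback at every step, the certainty-equivalence scheme (CE-MPC) has been analyzed in [2], [3] by relaxed dynamic programming [4]. Moldenhauer et al. [5] obtained mismatch bounds that are uniform in the prediction horizon. Their idea is to compare two trajectories over a limited number of steps and to bound the remainder by cost controllability. Multi-step MPC is treated in [6] for an exact model and in [7] under perturbations. Cheng et al. [8] bound the regret of plan reuse under local sensitivity assumptions. Their term of first order in the prediction error can grow exponentially with the reuse length.

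Networked control offers related results. These include admissible update periods for uncertain linear plants [9], sufficient stochastic stability conditions for buffered MPC with unbounded dropouts [10], and bounds on the tolerable fraction of time under denial of service [11]. Necessary data rates and loss probabilities for uncertain linear plants are derived in [12]. These works do not compare the cost with that of a controller that knows the plant.

The closest work is that of Liu, Alan, Shi, and De Schutter [1]. Their Theorem 2 gives stability and a competitive ratio for asynchronous CE-MPC with horizon $N$, mismatch level $\varepsilon$, and gaps of at most $M\le N-1$ steps. For a model with Lipschitz constant $L>1$, it requires $\varepsilon=O(L^{-N-M})$, and its ratio contains terms of order $1/N$ and $\varepsilon L^{N+M}$. A single long outage puts a feedback sequence outside its scope, and no converse is given. This leaves three questions:

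1. *What can be guaranteed when the gaps between feedback times are unbounded?*
2. *What is the true joint dependence of the competitive ratio on $N$, $M$, and $\varepsilon$?*
3. *Could another controller, or another triggering rule, manage with less feedback?*

We answer them for quadratic costs, proportional mismatch, and Lipschitz, globally cost-controllable nominal models.

1. Theorem 1 bounds the state and the competitive ratio of CE-MPC for every horizon and every feedback sequence. For bounded gaps, $L>1$, and large $N\geq M$, the tolerated mismatch improves from order $L^{-N-M}$ to order $L^{-M}$, and $M$ enters the ratio only through a term quadratic in $\varepsilon$.
2. Theorem 2 gives worst-case lower bounds for every feedback sequence and every deterministic controller. For bounded gaps they match the upper bound up to constant factors, throughout the range of Corollary 1.
3. Theorem 3 identifies, for $L>1$ and $\varepsilon\to0$, the threshold between feedback sequences on which CE-MPC succeeds and those on which all deterministic controllers fail in the worst case. It yields the critical packet arrival probability. Proposition 3 shows that deterministic event triggering cannot lower the worst-case feedback rate to leading order.

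Our upper bounds use the truncation idea of [5]. For feedback at every step, their order in $\varepsilon$ can already be extracted from that paper. The new parts are the dependence on the feedback sequence and the converses.

Sections II and III describe the setting. Section IV gives the guarantees and Section V the limits. Section VI evaluates the bounds on an example, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. The extreme eigenvalues of $Q\succ0$ are $\underline\lambda_Q$ and $\overline\lambda_Q$. We write $a_+=\max\{a,0\}$. Empty sums equal $0$ and empty products equal $1$.

The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on the parameters $(\gamma,L,\mu)$ introduced below, and on $\sigma$ where it appears. The symbols $\asymp$ and $\Theta$ refer to such constants.

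### B. System Description & Optimal Control

The plant is
$$x_{t+1}=f(x_t,u_t)+\Delta f_t(x_t,u_t),\qquad x_t\in\mathbb R^{n_x},\ u_t\in\mathcal U,\tag{1}$$
where $\mathcal U\subseteq\mathbb R^{n_u}$ is closed and contains $0$. The nominal model $f$ is known and the mismatch $\Delta f_t$ is not.

**Assumption 1.** There are $L>0$ and $\varepsilon\in[0,1)$ such that, for all $x,x'$, all $u\in\mathcal U$, and all $t$:

- (a) $f(0,0)=0$;
- (b) $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$;
- (c) $\|\Delta f_t(x,u)\|\le\varepsilon(\|x\|+\|u\|)$.

We call the mismatch *$\varepsilon$-Lipschitz* if each $\Delta f_t$ vanishes at the origin and has Lipschitz constant $\varepsilon$ for the norm $\|x\|+\|u\|$. This is the hypothesis of [1], where $\varepsilon$ is written $L_{\Delta f}(\varepsilon_f)$, and it implies (c). Our upper bounds need only (c). Our lower bounds use only $\varepsilon$-Lipschitz mismatch.

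The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Scaling all costs by a common factor, we take $\overline\lambda_Q=1$. With $\mu=(\underline\lambda_Q^{-1}+\underline\lambda_R^{-1})^{1/2}$,
$$\|x\|_Q\le\|x\|\le\mu\|x\|_Q,\qquad \|x\|+\|u\|\le\mu\sqrt{\ell(x,u)}.\tag{2}$$
The benchmark is an oracle that knows the entire mismatch sequence. Its cost $V^*_\infty(x)$ is the infimum of $\sum_{t\ge0}\ell(x_t,u_t)$ over all trajectories of (1) with $x_0=x$.

### C. Asynchronous Model Predictive Control

For $N\ge1$ and a terminal weight $P\succeq Q$, let
$$V_N(x)=\min\Big\{\sum_{k=0}^{N-1}\ell(\xi_k,\nu_k)+\|\xi_N\|_P^2:\ \xi_0=x,\ \xi_{k+1}=f(\xi_k,\nu_k),\ \nu_k\in\mathcal U\Big\}.\tag{3}$$
As in [1], minimizers are assumed to exist. They do whenever $f$ is continuous.

A *feedback sequence* $\mathcal T$ is any infinite sequence of integers $0=t_1<t_2<\cdots$. Its gaps are $m_j=t_{j+1}-t_j$. At time $t_j$, CE-MPC selects any minimizer $(\nu_{k|t_j})$ of (3) at $x_{t_j}$. For $0\le k<m_j$ it applies
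$$u_{t_j+k}=\begin{cases}\nu_{k|t_j},&k<N,\\0,&k\ge N.\end{cases}\tag{4}$$
Applying zero after the plan runs out is a usual convention in buffered control [10]. If all $m_j\le N-1$, then (4) is the controller of [1].

## III. Problem Formulation

**Assumption 2 (Nominal Cost Controllability).** There is $\gamma>1$ such that
$$V_i(x)\le\gamma\|x\|_Q^2\qquad\text{for all }i\ge1\text{ and all }x.\tag{5}$$

**Remark 1.** In [1], where $\gamma$ is written $1+\bar\gamma$, inequality (5) is imposed on the set $\{x:V^*_\infty(x)<\infty\}$. Lemma 3 in Appendix A shows that this set is then the whole space, provided that it contains a neighborhood of the origin and $\varepsilon\le c$. In that case the two assumptions coincide. We do not use the terminal-cost condition [1, Assumption 3].

Set $\rho=(1-1/\gamma)^{1/2}$, so that $\sum_{k\ge0}\rho^{2k}=\gamma$. Enlarging $L$ if necessary, we assume $L>\rho$ throughout. Define
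$$\Lambda=L+\varepsilon,\qquad K=\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(L/\rho)}\Big\rceil,\qquad\theta^\star=\frac{\ln(1/\rho)}{\ln(L/\rho)},\tag{6}$$
with $K=\infty$ if $\varepsilon=0$. Thus $K$ is the first age $k$ at which the error scale $\varepsilon L^k$ reaches the scale $\rho^k$ of the planned state. Define also
$$\omega(\varepsilon)=\sum_{k\ge0}\rho^k\min\{\varepsilon L^k,\rho^k\}\ \asymp\ \begin{cases}\varepsilon,&L\rho<1,\\ \varepsilon\ln(e/\varepsilon),&L\rho=1,\\ \varepsilon^{2\theta^\star},&L\rho>1.\end{cases}\tag{7}$$
The orders follow by splitting the sum at $K$. The same three regimes occur for moduli of continuity of discounted value functions [13].

A *$\mathcal T$-controller* is any deterministic rule that chooses $u_t\in\mathcal U$ from $t$ and the states $x_{t_i}$ with $t_i\le t$. It may know $f$, $\varepsilon$, and all of $\mathcal T$ in advance. Its closed-loop cost is $\mathcal J=\sum_{t\ge0}\ell(x_t,u_t)$, and its competitive ratio at $x_0\ne0$ is $\mathcal J/V^*_\infty(x_0)$.

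We seek upper bounds on the state and on this ratio for CE-MPC, and lower bounds for all $\mathcal T$-controllers.

## IV. Stability & Performance Under Arbitrary Feedback Times

### A. Perturbation Analysis

Define
$$d_k=\varepsilon\mu\,\frac{\Lambda^k-\rho^k}{\Lambda-\rho},\qquad w_k=\begin{cases}2\rho^kd_k+d_k^2,&k\le N,\\(\mu\rho^N+d_N)^2\Lambda^{2(k-N)},&k>N.\end{cases}\tag{8}$$

**Lemma 1 (Perturbation of a Decaying Trajectory).** Let Assumption 1 hold and let $n\le N$. Let $(\xi_k)_{k\le n}$ and $(\eta_k)_{k\le n}$ start at the same state and be driven by the same inputs $\nu_k$. Suppose that one of them follows $f$, and that the other follows either $f$ or some $f+\Delta f_t$ at each step. If $\ell(\xi_k,\nu_k)\le\rho^{2k}V$ for all $k\le n$, then for these $k$
$$\|\eta_k-\xi_k\|\le d_k\sqrt V,\qquad\|\eta_k\|_Q^2\le\|\xi_k\|_Q^2+w_kV.$$

We use two separate quantities for each interval: a gain $G_m$ and an excess cost $H_m$. The gain may exceed one, which is what allows long outages. For $m\ge1$, let
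$$\alpha_m=\min_{m\le k\le\max\{m,N\}}\Big\{\sum_{i=m}^{k-1}w_i+\gamma w_k+(\gamma-1)\rho^{2k}\Big\},\tag{9}$$
$$G_m=\rho^{2m}+\alpha_m,\qquad H_m=\alpha_m+\sum_{i=0}^{m-1}w_i.$$

**Proposition 1 (One Inter-Execution Interval).** Under Assumptions 1 and 2, CE-MPC satisfies, for all $j$ and $1\le m\le m_j$,
$$V_N(x_{t_j+m})\le G_mV_N(x_{t_j}),\tag{10}$$
$$\sum_{t=t_j}^{t_j+m-1}\ell(x_t,u_t)+V_N(x_{t_j+m})\le(1+H_m)V_N(x_{t_j}).\tag{11}$$

The next result compares $V_N$ with the oracle directly. It needs no controllability estimate for the true plant.

**Proposition 2 (Comparison With the Oracle).** Under Assumptions 1 and 2, $V_N\le(1+\beta)V^*_\infty$, where
$$\beta=\min_{0\le k\le N-1}\Big\{\gamma\sum_{i=0}^kw_i+(\gamma-1)\rho^{2k}\Big\}\le\gamma-1.\tag{12}$$

### B. Competitive-Ratio Performance Bound

The feedback sequence enters through the following quantities. For $\sigma\in(0,1)$ and $\delta\ge0$, let
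$$g_{\sigma,\delta}(m)=\max\{\sigma^m,\delta\Lambda^m\},\qquad S_m=\sum_{k=1}^m\Lambda^{2k},$$
$$\Pi_j(\sigma,\delta)=\prod_{i<j}g_{\sigma,\delta}(m_i),\qquad\Phi_{\mathcal T}(\sigma,\delta)=\delta^2\sum_{j\ge1}S_{m_j}\Pi_j(\sigma,\delta)^2\in[0,\infty].$$
Both $\Pi_j$ and $\Phi_{\mathcal T}$ are nondecreasing in $\sigma$ and $\delta$.

**Theorem 1 (CE-MPC With Arbitrary Feedback Times).** Let Assumptions 1 and 2 hold. For every $N\ge1$, every feedback sequence $\mathcal T$, and every $x_0\neq0$,
$$\mathcal J\le(1+\beta)\Big(1+\sum_{j\ge1}H_{m_j}\prod_{i<j}G_{m_i}\Big)V^*_\infty(x_0).\tag{13}$$
Moreover, for each $\sigma\in(\rho,1)$ there is $C=C(\sigma,\gamma,L,\mu)\geq1$ such that the following hold with $\delta=C[\varepsilon+(\rho/L)^N]$.

(i) For all $j$ and $0\le k\le m_j$,
$$\|x_{t_j+k}\|\le C\,\Pi_j(\sigma,\delta)\,g_{\sigma,\delta}(k)\,\|x_0\|.\tag{14}$$

(ii) The closed-loop cost satisfies
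$$\mathcal J\le\big[1+C\big(\rho^{2N}+\omega(\varepsilon)+\Phi_{\mathcal T}(\sigma,\delta)\big)\big]V^*_\infty(x_0).\tag{15}$$

The bounds hold along each trajectory, so they also apply to the sequence realized by a random channel or a triggering rule. In the setting of [1] they take a simpler form.

**Corollary 1 (Bounded Gaps).** Let Assumptions 1 and 2 hold. There are $N_0$ and $c_0>0$, depending only on $(\gamma,L,\mu)$, with the following property. If $m_j\le M\le N$ for all $j$, $N\ge N_0$, and $\varepsilon\max\{1,\Lambda^M\}\le c_0$, then $\|x_t\|\le Ce^{-ct/M}\|x_0\|$ and
$$\mathcal J\le\big[1+C\big(\rho^{2N}+\omega(\varepsilon)+\varepsilon^2S_M\big)\big]V^*_\infty(x_0).\tag{16}$$

If $L>1$ and $\varepsilon L^M\le1$, then $\varepsilon M\le C$ and hence $\Lambda^M\le CL^M$. The mismatch condition therefore says that $\varepsilon L^M$ is small, and $S_M\asymp L^{2M}$. If $L<1$ and $\varepsilon\le(1-L)/2$, then $S_M\le C$, and (16) does not depend on $M$.

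Lengthening the horizon never worsens (16). If $L\rho>1$ and $M\le K$, then $\varepsilon^2S_M\le C\omega(\varepsilon)$. So in this regime, replanning once every $K$ steps has the same order of guarantee as replanning at every step.

## V. Fundamental Limits

### A. Lower Bounds for All Controllers

**Theorem 2 (Lower Bounds).** Fix $\gamma>1$ and $L>\rho$, and take $Q=P=I_2$ and $R=1$. There are $c=c(\gamma,L)\in(0,1)$ and continuous planar single-input models $f^A$, $f^B$, and $f^C_N$ $(N\ge1)$ that satisfy Assumptions 1(a), 1(b), and 2 and have the following properties. In (i) and (ii), $\mathcal U=\mathbb R$, and $\varepsilon\in[0,1)$, $\mathcal T$, and the $\mathcal T$-controller are arbitrary.

(i) On $f^A$ with $x_0=(1,0)$, some $\varepsilon$-Lipschitz mismatch gives
$$\|x_{t_j}\|\ge\Pi_j(\rho,c\varepsilon)\qquad\text{for all }j.$$
The supremum of the competitive ratio over $\varepsilon$-Lipschitz mismatches with finite oracle cost is at least $1+c\,\Phi_{\mathcal T}(\rho,c\varepsilon)$.

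(ii) On $f^B$ with $x_0=(1,1)$, some $\varepsilon$-Lipschitz mismatch gives a ratio of at least $1+c\,\omega(\varepsilon)$.

(iii) On $f^C_N$, whose input set is an interval around $0$ together with one point, CE-MPC with horizon $N$ has ratio at least $1+c\rho^{2N}$ at $x_0=(0,1)$. This holds for every $\mathcal T$, with zero mismatch.

The functions $\Pi_j$ and $\Phi_{\mathcal T}$ thus govern both sides. When $N\ge K$, we have $(\rho/L)^N\le\varepsilon$ and $\rho^{2N}\le\omega(\varepsilon)$. Theorems 1 and 2 then differ only by constant factors, including one on $\varepsilon$, and by the arbitrarily small gap between $\sigma$ and $\rho$. For bounded gaps only a constant factor remains.

**Corollary 2 (Exact Order).** In the range of Corollary 1, with the weights of Theorem 2, consider the worst case over models, mismatches, initial states, and sequences with gaps at most $M$. The worst-case ratio of CE-MPC is
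$$1+\Theta\big(\rho^{2N}+\omega(\varepsilon)+\varepsilon^2S_M\big).$$
If also $N\ge K$, no choice of $\mathcal T$-controllers reduces the worst-case excess over $1$ by more than a constant factor.

### B. Feedback Thresholds

Call a time step *stale* if the most recent measurement is at least $K$ steps old. The $j$-th interval contains $(m_j-K)_+$ stale steps, so the long-run stale fraction is
$$\theta(\mathcal T)=\limsup_{j\to\infty}\frac1{t_{j+1}}\sum_{i\le j}(m_i-K)_+.$$

**Theorem 3 (Staleness Threshold).** Let $L>1$ and $\zeta>0$. There is $\varepsilon_0=\varepsilon_0(\zeta,\gamma,L,\mu)>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and all $\mathcal T$.

(i) Suppose $\theta(\mathcal T)\le\theta^\star-\zeta$. Then there are $B<\infty$ and $\chi>0$, which may depend on $\mathcal T$ and the parameters, such that CE-MPC with any $N\ge K$ satisfies
$$\|x_t\|\le Be^{-\chi t}\|x_0\|,\qquad\mathcal J\le B\,V^*_\infty(x_0)$$
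for every $x_0$ and every plant satisfying Assumptions 1 and 2.

(ii) Suppose $\theta(\mathcal T)\ge\theta^\star+\zeta$. Then for every $\mathcal T$-controller on $f^A$, some $\varepsilon$-Lipschitz mismatch makes the trajectory from $(1,0)$ unbounded.

Denial-of-service conditions such as [11] also limit a fraction of time. Here the first $K$ steps of every outage do not count, and the condition is necessary as well as sufficient, up to the margin $\zeta$.

**Corollary 3 (Periodic and Random Feedback).** Let $L>1$ and $\varepsilon>0$.

(i) Under Assumptions 1 and 2, CE-MPC with $N\ge\max\{M,N_0\}$ is exponentially stabilizing if all gaps are at most $M\le\log_L(1/\varepsilon)-C$. If all gaps equal $M\ge\log_L(1/\varepsilon)+C$, the conclusion of Theorem 3(ii) holds.

(ii) Fix $\kappa>0$, and let each $t\ge1$ be a feedback time independently with probability $\kappa/K$. For all sufficiently small $\varepsilon$, the conclusion of Theorem 3(i) holds almost surely if $\kappa>\ln(1/\theta^\star)$. That of Theorem 3(ii) holds almost surely if $\kappa<\ln(1/\theta^\star)$, with a mismatch that may depend on the realized sequence.

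Finally, let the feedback times react to the state. In an *event-triggered scheme*, a deterministic sensor sees $x_0,\dots,x_t$ and decides whether $t\geq1$ is a feedback time, with $t_1=0$. The input $u_t$ is a function of $t$ and the pairs $(t_i,x_{t_i})$ with $t_i\le t$.

**Proposition 3 (Limit of Event Triggering).** Let $L>1$ and $\varepsilon>0$. Suppose that an event-triggered scheme keeps the trajectory of $f^A$ from $(1,0)$ bounded for every $\varepsilon$-Lipschitz mismatch. Then some such mismatch causes infinitely many feedback times, with
$$\limsup_{j\to\infty}\frac{t_{j+1}}{j}\le(1+o(1))\log_L(1/\varepsilon).$$
Here $o(1)\to0$ as $\varepsilon\to0$, uniformly over all schemes.

By Corollary 3(i), periodic CE-MPC already attains this mean gap.

## VI. Numerical Example

We evaluate the explicit bounds; no simulation is involved. Take $L=2$, $\gamma=16/7$, $Q=P=I$, $R=1$, $\varepsilon=10^{-6}$, and any $N\ge19$. Then $\rho=3/4$, $\mu=\sqrt2$, and $d_k\le1.132\cdot10^{-6}\,2^k$ for $k\le19$.

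*Stability.* Choosing $k=m$ in (9) gives $G_m\le\gamma(\rho^m+d_m)^2<0.83$ for $2\le m\le19$. Choosing $k=3$ gives $G_1<0.8$. By (10), CE-MPC is exponentially stabilizing whenever all gaps are at most $19$.

*Performance.* Choosing $k=12$ in (9) and (12) gives $\beta,H_m\le0.0034$ and $G_m\le0.566$ for $m\le12$. By (13), the ratio is below $1.012$ whenever all gaps are at most $12$.

*Limit.* Identity (19) in Appendix B lets the mismatch force $\|x_{t_{j+1}}\|\ge\varepsilon2^{m_j-1}\|x_{t_j}\|$ on $f^A$. Since $2^{20}\varepsilon>1$, no controller tolerates period $21$. The certified gap of $19$ is therefore within one step of the best possible for this class.

*Comparison.* The quadratic term of the stability index in [1, Theorem 2] is here at least $4^{N+M}\varepsilon^2$. That theorem therefore needs $N+M\le19$. It certifies no gap above $9$, and it gives no guarantee for $N\ge19$.

## VII. Conclusions and Future Work

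For Lipschitz, globally cost-controllable models, CE-MPC does not need a maximum inter-execution time. Its state and cost are controlled by explicit functions of the feedback sequence, and the same functions limit every deterministic controller. This determines the order of the worst-case competitive ratio for bounded gaps. For $L>1$ and small mismatch, it also determines the stabilizability threshold for unbounded gaps.

The lower bounds are worst-case statements and use non-smooth models, so a particular plant may behave much better. We have not optimized constants, and we do not claim that (13) is smaller than the bound of [1] for every parameter choice. Open problems include removing the gap between $\sigma$ and $\rho$ for unbounded gaps, and treating state constraints or additive noise.

## Appendix A: Details of Sections III and IV

### A. Perturbation Results

*Proof of Lemma 1.* Let $e_k=\|\eta_k-\xi_k\|$. At most one of the two updates contains a mismatch term, and it is evaluated at a state of norm at most $\|\xi_k\|+e_k$. By Assumption 1 and (2),
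$$e_{k+1}\le Le_k+\varepsilon(\|\xi_k\|+e_k+\|\nu_k\|)\le\Lambda e_k+\varepsilon\mu\rho^k\sqrt V.$$
Since $d_0=0$ and $d_{k+1}=\Lambda d_k+\varepsilon\mu\rho^k$, induction gives $e_k\le d_k\sqrt V$. For the second claim, square $\|\eta_k\|_Q\le\|\xi_k\|_Q+e_k$ and use $\|\xi_k\|_Q\le\rho^k\sqrt V$. ∎

*Proof of Proposition 1.* Let $(\xi_i,\nu_i)$ be the plan computed at $t_j$, and let $V=V_N(x_{t_j})$. For $i\le N$, let $T_i$ be the cost of the plan from stage $i$ onward, including the terminal cost. For $i<N$, optimality and (5) give $T_i=V_{N-i}(\xi_i)\le\gamma\|\xi_i\|_Q^2$, and hence $T_{i+1}\le\rho^2T_i$.

Put $\nu_i=0$ for $i\ge N$, and $\xi_i=0$, $T_i=0$ for $i>N$. Since $P\succeq Q$, for all $i\ge0$
$$\ell(\xi_i,\nu_i)\le T_i-T_{i+1},\qquad0\le T_i\le\rho^{2i}V.\tag{17}$$

Let $k$ attain the minimum in (9). Set $\eta_i=x_{t_j+i}$ for $i\le m$, and $\eta_{i+1}=f(\eta_i,\nu_i)$ for $m\le i<k$. We claim that
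$$\|\eta_i\|_Q^2\le\|\xi_i\|_Q^2+w_iV\qquad(i\le k).\tag{18}$$
For $i\le N$ this is Lemma 1. Indices $i>N$ occur only if $k=m>N$. In that case $\|\eta_N\|\le(\mu\rho^N+d_N)\sqrt V$, and each later step has zero input and multiplies the norm by at most $\Lambda$. This proves (18).

Because $k-m\le N-1$, we may follow the old plan from $\eta_m$ to $\eta_k$ and then continue optimally. By (5), (17), and (18),
$$\begin{aligned}V_N(\eta_m)&\le\sum_{i=m}^{k-1}\ell(\eta_i,\nu_i)+\gamma\|\eta_k\|_Q^2\\&\le T_m-T_k+\gamma T_k+\Big(\sum_{i=m}^{k-1}w_i+\gamma w_k\Big)V\ \le\ T_m+\alpha_mV.\end{aligned}$$
With $T_m\le\rho^{2m}V$, this gives (10). Adding
$$\sum_{i<m}\ell(\eta_i,\nu_i)\le V-T_m+V\sum_{i<m}w_i$$
gives (11). ∎

*Proof of Proposition 2.* Take any trajectory $(x_i,u_i)$ of (1) from $x$ with finite cost $J$. If there is none, there is nothing to prove. Let $T_i$ be its cost from time $i$ onward, and fix $k\le N-1$.

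Let $n$ be the first index in $\{0,\dots,k\}$ with $T_n\ge\gamma\|x_n\|_Q^2$, or $n=k$ if there is no such index. For $i<n$ we have $T_{i+1}\le T_i-\|x_i\|_Q^2\le\rho^2T_i$. Hence $\ell(x_i,u_i)\le T_i\le\rho^{2i}J$ for $i\le n$.

Let $\eta_i$ be the nominal trajectory from $x$ under the same inputs. By (5) and Lemma 1,
$$V_N(x)\le\sum_{i<n}\ell(\eta_i,u_i)+\gamma\|\eta_n\|_Q^2\le J+\big(\gamma\|x_n\|_Q^2-T_n\big)+\gamma J\sum_{i\le k}w_i.$$
The term in parentheses is nonpositive if the stopping condition was met. Otherwise $n=k$, and it is at most $(\gamma-1)T_k\le(\gamma-1)\rho^{2k}J$. Minimize over $k$ and take the infimum over trajectories. The choice $k=0$ gives $\beta\le\gamma-1$. ∎

### B. Auxiliary Lemmas

Write $\hat\varepsilon=\varepsilon+(\rho/L)^N$. Let $\varepsilon_m=\varepsilon$ for $m\le N$ and $\varepsilon_m=\hat\varepsilon$ for $m>N$.

**Lemma 2.** For all $N,m\ge1$ and $\sigma\in(\rho,1)$:

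- (a) $\beta\le C(\rho^{2N}+\omega(\varepsilon))$ and $H_m\le C(\rho^{2N}+\omega(\varepsilon)+\varepsilon_m^2S_m)$;
- (b) $G_m\le g_{\sigma,C\hat\varepsilon}(m)^2$.

*Proof.* By (8), $d_k\le C\varepsilon\Lambda^k$. We first record three estimates.

- *For $k\le\min\{K,N\}$:* $w_k\le C\rho^k\min\{\varepsilon L^k,\rho^k\}$. This is trivial if $\varepsilon=0$. Otherwise $\varepsilon K\le C$ gives $\Lambda^k\le CL^k$, and the definition of $K$ gives $\varepsilon L^k\le(L/\rho)\rho^k$.
- *For $K\le k\le N$:* $\rho^k\le\varepsilon\Lambda^k$, so $w_k+\rho^{2k}\le C\varepsilon^2\Lambda^{2k}$.
- *For $k>N$:* $\rho^k\le\rho^N\Lambda^{k-N}\le\hat\varepsilon\Lambda^k$, so $w_k+\rho^{2k}\le C\hat\varepsilon^2\Lambda^{2k}$.

(a) Let $n=\min\{K,N\}\geq1$. The first estimate gives $\sum_{i\le n}w_i\le C\omega(\varepsilon)$. Also $\rho^{2n}\le\rho^{2N}+\omega(\varepsilon)$, since $\rho^{2K}$ is a term of (7) when $K$ is finite. Choose $k=n-1$ in (12) and $k=\max\{m,n\}$ in (9). By the other two estimates, the terms of $H_m$ with indices in $(n,m]$ contribute at most $C\varepsilon_m^2S_m$.

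(b) Define $\tau>0$ by $(1+3\tau)\rho^2=\sigma^2$, and fix an integer $r\ge1$ with $\gamma\rho^{2r}\le\tau$. If $m+r\le N$, choose $k=m+r$ in (9). Using $\Lambda\le L+1$ and Young's inequality,
$$\alpha_m\le\tau\rho^{2m}+C(\rho^m\varepsilon\Lambda^m+\varepsilon^2\Lambda^{2m})\le2\tau\rho^{2m}+C\varepsilon^2\Lambda^{2m}.$$
If $m+r>N$, then $\rho^m\le(L/\rho)^r\hat\varepsilon\Lambda^m$, and the choice $k=m$ gives $\alpha_m\le C\hat\varepsilon^2\Lambda^{2m}$.

In both cases $G_m\le(1+2\tau)\rho^{2m}+D$ with $D=C\hat\varepsilon^2\Lambda^{2m}$. If $D\le\tau\rho^{2m}$, then $G_m\le(1+3\tau)\rho^{2m}\le\sigma^{2m}$. Otherwise $G_m\le(3+1/\tau)D$. ∎

The next lemma is used only in Remark 1.

**Lemma 3.** Let Assumption 1 hold. Suppose that (5) holds on $\mathcal X=\{x:V^*_\infty(x)<\infty\}$ and that $\mathcal X$ contains a neighborhood of $0$. There is $c=c(\gamma,L,\mu)>0$ such that $\varepsilon\le c$ implies $\mathcal X=\mathbb R^{n_x}$.

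*Proof.* Fix an integer $n\ge16\mu^2\gamma$. Choose $\vartheta,c>0$ with $(L+1)^n(\vartheta+nc\mu\sqrt\gamma)\le1/4$. Suppose that $\mathcal X$ contains the closed ball of radius $r>0$. Let $\|x\|\le(1+\vartheta)r$ and $x'=x/(1+\vartheta)$.

An optimal $n$-step plan $(\xi_i,\nu_i)$ from $x'$ costs at most $\gamma\|x\|^2$. Hence $\|\xi_k\|\le\|x\|/4$ for some $1\le k\le n$, and $\|\xi_i\|+\|\nu_i\|\le\mu\sqrt\gamma\|x\|$ for $i<n$.

Apply its first $k$ inputs to (1) from $x$, starting at any time. The deviation from the plan satisfies $e_0\le\vartheta\|x\|$ and $e_{i+1}\le\Lambda e_i+\varepsilon\mu\sqrt\gamma\|x\|$, so $e_i\le\|x\|/4$ for $i\le k$. The norm of the state is thus halved at a cost of at most $C\|x\|^2$. Repeating this gives $V^*_\infty(x)<\infty$.

So $\mathcal X$ contains the ball of radius $(1+\vartheta)r$. Since $\vartheta$ does not depend on $r$, the claim follows. ∎

### C. Proofs of Theorem 1 and Corollary 1

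*Proof of Theorem 1.* By (10), $V_N(x_{t_j})\le V_N(x_0)\prod_{i<j}G_{m_i}$. Summing (11) with $m=m_j$ and using $V_N\ge0$ gives
$$\mathcal J\le V_N(x_0)+\sum_jH_{m_j}V_N(x_{t_j}).$$
Proposition 2 now yields (13).

Write $\Pi_j=\Pi_j(\sigma,\delta)$ and $\Phi=\Phi_{\mathcal T}(\sigma,\delta)$. By (2), (5), (10), and Lemma 2(b),
$$\|x_{t_j+k}\|^2\le\mu^2V_N(x_{t_j+k})\le\mu^2\gamma\,g_{\sigma,\delta}(k)^2\,\Pi_j^2\,\|x_0\|^2.$$
This includes $k=0$, because $g_{\sigma,\delta}(0)\ge1$, and it proves (14).

Next, $\Pi_{j+1}^2\le\sigma^2\Pi_j^2+\delta^2S_{m_j}\Pi_j^2$. Summing over finitely many $j$ and passing to the limit gives $(1-\sigma^2)\sum_j\Pi_j^2\le1+\Phi$. By Lemma 2,
$$\sum_jH_{m_j}\prod_{i<j}G_{m_i}\le C\big(\rho^{2N}+\omega(\varepsilon)\big)(1+\Phi)+C\Phi.$$
Insert this into (13). Using $\omega(\varepsilon)\le\gamma$, $\beta\le\gamma-1$, and the bound on $\beta$ in Lemma 2(a), we obtain (15). ∎

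*Proof of Corollary 1.* Take $\sigma=(1+\rho)/2$. For $c_0$ small, $(\rho/L)\max\{1,\Lambda\}\le q$, where $q:=\max\{\rho/L,\sigma\}<1$. Hence, for $0\le m\le M\le N$,
$$\delta\Lambda^m\le C(c_0+q^N)\le\sigma$$
once $c_0$ is small and $N_0$ is large. It follows that $g_{\sigma,\delta}(0)=1$, that $g_{\sigma,\delta}(m)\le\sigma$ for $1\le m\le M$, and that $\Pi_j\le\sigma^{j-1}$.

Since $t_{j+1}\le jM$, (14) gives the state bound. For (16), use (13) with $G_{m_i}\le\sigma^2$ and Lemma 2(a), noting that $\varepsilon_m=\varepsilon$ for $m\le N$. ∎

## Appendix B: Details of Section V

### A. Proof of Theorem 2

Write $x=(y,z)$.

*Part (i).* Let
$$f^A(x,u)=\big(\max\{\rho|y|,|u|\},\ Lz-bu\big).$$
Choose $b>0$ so large that
$$b^2\ge\max\Big\{\frac{(1+\gamma)L^2}{\gamma-1},\ 2\gamma,\ \rho^{-2}\Big\},\qquad a:=\frac{L/\rho-1}{b}\le1.$$
Errors grow at rate $L$ in $z$. The input that cancels them is stored in $y$, where it decays only at rate $\rho$. Losses from successive outages therefore multiply.

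The map $f^A$ is $L$-Lipschitz in $x$. For $u=Lz/b$, using $\gamma\rho^2=\gamma-1$,
$$\ell(x,u)+\gamma\|f^A(x,u)\|^2\le\|x\|^2+(\gamma-1)y^2+(1+\gamma)u^2\le\gamma\|x\|^2.$$
Induction on the horizon gives (5).

For parameters $s_j\in[-1,1]$, define the $\varepsilon$-Lipschitz mismatch
$$\Delta f_t(x,u)=\begin{cases}(0,\ s_j\varepsilon\|x\|),&t=t_j,\\(0,\ \varepsilon z),&t\notin\mathcal T.\end{cases}$$
The state $x_{t_j}$ and the inputs on $[t_j,t_{j+1})$ depend only on $s_1,\dots,s_{j-1}$. Let $\bar x_k=(\bar y_k,\bar z_k)$ be the state at $t_j+k$ when $s_j=0$. Then
$$y_{t_j+k}=\bar y_k,\qquad z_{t_j+k}=\bar z_k+s_j\,\varepsilon\Lambda^{k-1}\|x_{t_j}\|\qquad(1\le k\le m_j).\tag{19}$$

Let $W(x)=\max\{|y|,a|z|\}\le\|x\|$. Along $\bar x_k$, each step has the form $z^+=L'z-bu$ with $L'\in\{L,\Lambda\}$. Therefore $W(x^+)\ge\max\{\rho|y|,|u|\}$ and
$$L|z|\le|z^+|+b|u|\le(1/a+b)\,W(x^+)=\frac{L}{\rho a}W(x^+).$$
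So $W(x^+)\ge\rho W(x)$ for every input, and $W(\bar x_{m_j})\ge\rho^{m_j}W(x_{t_j})$.

Now let the $s_j$ be independent uniform signs, and let $\mathbb E_j$ denote the average over $s_j$. By (19),
$$\mathbb E_j\,z_{t_j+k}^2\ge\varepsilon^2\Lambda^{2k-2}W(x_{t_j})^2\qquad(1\le k\le m_j).\tag{20}$$
Since $W^2$ is convex, (19) also gives $\mathbb E_jW(x_{t_{j+1}})^2\ge W(\bar x_{m_j})^2$. Together with $W\ge a|z|$, these bounds show that, for any $c\le a/(L+1)$,
$$\mathbb E_jW(x_{t_{j+1}})^2\ge g_{\rho,c\varepsilon}(m_j)^2\,W(x_{t_j})^2.\tag{21}$$
At each stage, one of the two signs gives at least the average. As $W(x_0)=1$, choosing that sign successively proves the state bound.

For the cost, $y_t\ge\rho^t$ always holds, so $\mathbb E\mathcal J\ge\gamma+Z$ with $Z=\mathbb E\sum_tz_t^2$. By (20), (21), and $c\le1/\Lambda$,
$$Z\ge\max\{\varepsilon^2,\ \Phi_{\mathcal T}(\rho,c\varepsilon)\}.$$
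The oracle can apply $u=s_j\varepsilon y/b$ at each $t_j$ and $u=0$ otherwise. This keeps $z_t=0$ and $y_t=\rho^t$, so $V^*_\infty(x_0)\le\gamma(1+\varepsilon^2/b^2)\le\gamma+\varepsilon^2/2$ for every sign sequence. The supremum of the ratio is therefore at least
$$\frac{\gamma+Z}{\gamma+\varepsilon^2/2}\ge1+\frac{Z}{2\gamma+1}.$$

*Part (ii).* Let
$$f^B(x,u)=\big(\phi(y),\ (\rho|z|-|u|)_+\big),\qquad\phi(y)=\sup_{i\ge0}\big(\rho^{i+1}-L|y-\rho^i|\big)_+.$$
The function $\phi$ is $L$-Lipschitz. Since $L>\rho$, it satisfies $0\le\phi(y)\le\rho|y|$ and $\phi(\rho^k)=\rho^{k+1}$. Thus $f^B$ is $L$-Lipschitz in $x$, and $\|f^B(x,0)\|\le\rho\|x\|$ gives (5).

Let $q\in(1,2)$ solve $q=1+\rho^2q/(1+q)$. Then
$$\min_u\big\{z^2+u^2+q(\rho|z|-|u|)_+^2\big\}=qz^2,$$
with minimizers $u=\pm h|z|$, where $h=q\rho/(1+q)\in[\rho/2,\rho]$. Since $z_t\to0$ under all inputs, telescoping gives $\sum_t(z_t^2+u_t^2)\ge q$. Equality holds for $u_t=shz_t$ with either sign $s$.

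Given the controller's first input $u_0$, choose $s\in\{-1,1\}$ with $su_0\le0$. Let $\Delta f_0(x,u)=(-\varepsilon(su)_+,0)$, and let $\Delta f_t=0$ for $t\ge1$. The controller then has $y_t=\rho^t$, so it pays at least $\gamma+q$.

The oracle can apply $u_t=shz_t$. Along its trajectory, $e_k:=\rho^k-y_k$ lies in $[0,\rho^k]$, and $e_1\ge\varepsilon\rho/2$. In the definition of $\phi(y_k)$, the terms with $i\le k$ are at most $(\rho^{k+1}-Le_k)_+$, and those with $i>k$ are at most $\rho^{k+2}$. Hence
$$e_{k+1}\ge\min\{Le_k,\ (1-\rho)\rho^{k+1}\}\qquad(k\ge1).$$
By induction, $e_{k+1}\ge c_1\min\{\varepsilon L^k,\rho^k\}$ for all $k\ge0$, where $c_1=\rho(1-\rho)/2$. Consequently,
$$\gamma-\sum_ky_k^2\ge\sum_k\rho^ke_k\ge\rho c_1\,\omega(\varepsilon).$$
The ratio is at least $1+\rho c_1\omega(\varepsilon)/(\gamma+2)$.

*Part (iii).* Let $\mathcal U=[-v/2,v/2]\cup\{v\}$, with $v>0$ chosen below. Set $f^C_N(x,u)=(\rho\|x\|,0)$ for $u\ne v$, and
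$$f^C_N(x,v)=\Big(\rho|y|,\ \min\big\{\rho|z|,\ \big(L|z|-(L-\rho)\rho^{N-1}\big)_+\big\}\Big).$$
This map is continuous on $\mathbb R^2\times\mathcal U$ and $L$-Lipschitz in $x$. The zero input gives (5).

From $(0,1)$, every input sequence gives $\|x_k\|=\rho^k$ for $k\le N$. The unique minimizer of (3) is therefore zero, and $x_1=(\rho,0)$. From there, all inputs give $\|x_k\|=\rho^k$ forever, so $\mathcal J\ge\gamma$.

Applying $v$ at times $0,\dots,N$ instead gives $\|x_{N+1}\|=\vartheta\rho^{N+1}$, where
$$\vartheta=\big(1-(L-\rho)(1-\rho)/\rho^2\big)_+<1.$$
With zero input afterwards, the cost is $\gamma-\gamma(1-\vartheta^2)\rho^{2N+2}+(N+1)v^2$. Choose $v$ so that the last term is half the subtracted one. The ratio is then at least $1+(1-\vartheta^2)\rho^{2N+2}/2$.

Taking the smallest of the constants from the three parts completes the proof. ∎

*Proof of Corollary 2.* The upper bound is (16). For $m_j\equiv M$, the first term of the series gives $\Phi_{\mathcal T}(\rho,c\varepsilon)\ge c^2\varepsilon^2S_M$. Each of the three terms is thus attained, up to a constant, by one of the models of Theorem 2, and their maximum is at least a third of their sum. If $N\ge K$, then $\rho^{2N}\le\omega(\varepsilon)$, and the two remaining terms are lower bounds for all controllers. ∎

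### B. Proofs of the Threshold Results

*Proof of Theorem 3.* Let $\lambda=\ln(L/\rho)$, so that $e^{-\lambda K}\le\varepsilon<e^{-\lambda(K-1)}$. Put
$$\psi(m)=m\ln\rho+\lambda(m-K)_+.$$
Since $\ln\rho=-\lambda\theta^\star$,
$$\limsup_{j\to\infty}\frac1{t_{j+1}}\sum_{i\le j}\psi(m_i)=\lambda\big(\theta(\mathcal T)-\theta^\star\big).\tag{22}$$

(i) Choose $\sigma\in(\rho,1)$ with $\ln(\sigma/\rho)\le\lambda\zeta/4$, and let $C$ be the constant of Theorem 1. Since $N\ge K$ implies $(\rho/L)^N\le\varepsilon$, that theorem holds with $\delta=2C\varepsilon$. With $A=\lambda+\ln(2C)$,
$$\ln(\delta\Lambda^m)\le m\ln\rho+m\varepsilon+A+\lambda(m-K).$$
Take $\varepsilon_0$ so small that $K\ge2A/\lambda$. Then
$$A+\lambda(m-K)\le\lambda(m-K)_++2Am/K.$$
Indeed, the left side is nonpositive for $m\le K/2$, and $A\le2Am/K$ otherwise. After decreasing $\varepsilon_0$ further, we obtain for all $m\ge1$
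$$\ln g_{\sigma,\delta}(m)\le\psi(m)+m\big[\ln(\sigma/\rho)+\varepsilon+2A/K\big]\le\psi(m)+m\lambda\zeta/2.$$

By (22), $\Pi_j=\Pi_j(\sigma,\delta)\le B_0e^{-\lambda\zeta t_j/4}$ for some $B_0<\infty$. Since $\Lambda\ge L>1$, for $0\le k\le m_j$,
$$\Pi_j\,g_{\sigma,\delta}(k)\le\max\{\sigma^k\Pi_j,\ \Pi_{j+1}\},\qquad\delta^2S_{m_j}\Pi_j^2\le\frac{\Pi_{j+1}^2}{1-L^{-2}}.$$
The first inequality and (14) give exponential decay at all times. The second gives $\Phi_{\mathcal T}(\sigma,\delta)<\infty$, and (15) then bounds the cost.

(ii) For $m\le K$, we have $\ln g_{\rho,c\varepsilon}(m)\ge\psi(m)$. For $m>K$, we have $\ln(c\varepsilon\Lambda^m)\ge\psi(m)+\ln c$. Thus, for small $\varepsilon_0$ and all $m\geq1$,
$$\ln g_{\rho,c\varepsilon}(m)\ge\psi(m)-\frac{m\ln(1/c)}K\ge\psi(m)-m\lambda\zeta/2.$$
By (22), the sequence $\Pi_j(\rho,c\varepsilon)$ is unbounded. Apply Theorem 2(i). ∎

*Proof of Corollary 3.* (i) If $\varepsilon L^M$ is below a sufficiently small constant, Corollary 1 applies, as noted after its statement. If $c\varepsilon L^M>1$ and $m_j\equiv M$, then $\Pi_j(\rho,c\varepsilon)\to\infty$, and Theorem 2(i) applies.

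(ii) Let $p=\kappa/K$. The gaps are independent and geometric, with $\mathbb Em_j=1/p$ and $\mathbb E(m_j-K)_+=(1-p)^K/p$. By the strong law of large numbers, $\theta(\mathcal T)=(1-\kappa/K)^K$ almost surely. This tends to $e^{-\kappa}$ as $\varepsilon\to0$. Apply Theorem 3 with $\zeta=|e^{-\kappa}-\theta^\star|/2$. ∎

*Proof of Proposition 3.* We construct the mismatch of Theorem 2(i) one interval at a time, now with $s_j\in[-1,1]$. Suppose that it has been defined before $t_j$ and that $x_{t_j}\ne0$. The inputs that would be applied if no further feedback occurred are then fixed. Use them to define $\bar z_k$ for all $k\ge1$. Identity (19) holds up to and including the next feedback time.

For each $k$, the set of $s\in[-1,1]$ such that
$$\big|\bar z_k+s\varepsilon\Lambda^{k-1}\|x_{t_j}\|\big|<\frac{\varepsilon\Lambda^{k-1}\|x_{t_j}\|}{2k^2}$$
has length at most $k^{-2}$. Since $\sum_kk^{-2}<2$, we can choose $s_j$ outside all of these sets. Without further feedback the state would be unbounded, contrary to the hypothesis. Hence $t_{j+1}$ exists, and
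$$\|x_{t_{j+1}}\|\ge\frac{\varepsilon L^{m_j-1}}{2m_j^2}\|x_{t_j}\|.$$
The sensor's decision at $t_{j+1}$ does not depend on $\Delta f_{t_{j+1}}$, so the construction can continue.

Let $\bar m_j=t_{j+1}/j$. By the arithmetic–geometric mean inequality,
$$\|x_{t_{j+1}}\|\ge\Big(\frac{\varepsilon L^{\bar m_j-1}}{2\bar m_j^2}\Big)^j.$$
Boundedness forces $\varepsilon L^{\bar m_j-1}\le4\bar m_j^2$ for all large $j$. Equivalently, $\bar m_j-2\log_L\bar m_j\le\log_L(4L/\varepsilon)$, which gives the claim. ∎

## References

[1] C. Liu, A. Alan, S. Shi, and B. De Schutter, "Asynchronous model predictive control under model mismatch: Stability and performance guarantees," arXiv:2609.08836, 2026.

[2] C. Liu, S. Shi, and B. De Schutter, "Certainty-equivalence model predictive control: Stability, performance, and beyond," *IEEE Transactions on Automatic Control*, vol. 71, no. 7, pp. 4649–4664, 2026.

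[3] I. Schimperna, K. Worthmann, M. Schaller, L. Bold, and L. Magni, "Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework," arXiv:2505.05951, 2025.

[4] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Transactions on Automatic Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

[5] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[6] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM Journal on Control and Optimization*, vol. 48, no. 8, pp. 4938–4962, 2010.

[7] L. Grüne and V. G. Palma, "Robustness of performance and stability for multistep and updated multistep MPC schemes," *Discrete and Continuous Dynamical Systems*, vol. 35, no. 9, 2015.

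[8] Y. Cheng et al., "AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control," arXiv:2606.23079, 2026.

[9] L. A. Montestruque and P. J. Antsaklis, "On the model-based control of networked systems," *Automatica*, vol. 39, no. 10, 2003.

[10] D. E. Quevedo and D. Nešić, "Robust stability of packetized predictive control of nonlinear systems with disturbances and Markovian packet losses," *Automatica*, vol. 48, no. 8, 2012.

[11] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Transactions on Automatic Control*, vol. 60, no. 11, 2015.

[12] K. Okano and H. Ishii, "Data rate limitations for stabilization of uncertain systems over lossy channels," arXiv:1201.1170, 2012.

[13] H. Harder and S. Peitz, "On the continuity and smoothness of the value function in reinforcement learning and optimal control," arXiv:2403.14432, 2024.
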